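# Averages over Identified Sets with Continuous Covariates: Posterior Normality, Efficiency, and the Root-$n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identified sets defined by conditional moment inequalities with $d$ continuous covariates are typically learned at nonparametric rates, and their endpoints need not be differentiable at ties. This paper shows that averages over such sets, including the volume and the centroid, behave much better. We consider smooth discrete response models that satisfy a Mangasarian–Fromovitz condition and a twist condition. The latter holds in standard index models without excluded covariates. We do not restrict the number of covariate values at which the inequalities bind, or their curvature there. Averages then have a linear expansion in the choice probabilities with a locally uniform quadratic remainder. Take a logistic stick-breaking Matérn prior of smoothness $\alpha>2+d/2$, a truth in its reproducing kernel Hilbert space, and an average with nonzero derivative. The posterior for the average is asymptotically normal, and its credible intervals have at least nominal asymptotic coverage, uniformly over compact sets of truths. If no inequality binds on the boundary of the covariate cube, the rate is root-$n$ and the semiparametric efficiency bound is attained. In this interior case, a corrected plug-in estimator is root-$n$ consistent at Hölder smoothness above $2+d/2$. An example shows that no estimator is uniformly root-$n$ consistent below that threshold.

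## 1. Introduction

### 1.1. Overview

A partially identified discrete response model usually restricts its parameter through inequalities that hold at every covariate value. If $p(x)$ is the vector of choice probabilities at $x\in\mathcal X=[0,1]^d$, the identified set is
$$
\Gamma_I(p)=\{\gamma\in\Gamma: f_j(x,p(x),\gamma)\ge 0\ \text{ for all }x\in\mathcal X,\ j=1,\dots,J\}.
$$
Tamer and Walker (2026) place a Gaussian process prior on $p$ and compute the identified set at each posterior draw. Their procedure needs neither instrument functions nor bins for the covariates, and they give conditions for its consistency in Hausdorff distance.

Consistency does not say whether the spread of the posterior measures sampling uncertainty, or whether the data are used efficiently. Two obstacles stand in the way of such results. An endpoint of $\Gamma_I(p)$ depends on $p$ near a few covariate values, so it is learned slowly. It can also fail to be differentiable when several inequalities tie, which rules out regular estimation (Hirano and Porter, 2012).

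This paper studies integrals $\int_{\Gamma_I(p)}w(\gamma)\,d\gamma$ and smooth functions of them, which we call *averages*. They include the volume and centroid of the identified set. They also include the expected value of a smooth counterfactual when a prior for $\gamma$ is restricted to the identified set. Such restricted priors are the large-sample limits of conventional posteriors for $\gamma$ (Moon and Schorfheide, 2012).

Integration over $\gamma$ helps because, in many models, different covariate values restrict $\gamma$ in different directions. We call this the *twist condition*. It implies that ties occur on a null part of the boundary of $\Gamma_I(p)$. It also implies that a binding covariate value in the interior of $\mathcal X$ moves as $\gamma$ moves along that boundary, so that integrating over $\gamma$ averages over $x$. The condition holds at every $p$ in the following models.

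**Example 1 (Bounds on an Index).** Let $\gamma=(\gamma_1,\beta)$ and
$$
\underline m(x)\le F(\gamma_1+x'\beta)\le \overline m(x),
$$
where $F$ is smooth with $F'>0$, and the bounds are known linear functions of $p(x)$. This covers regression with bracketed outcomes (Manski and Tamer, 2002). It also covers binary choice with missing outcomes. There $p=(p_1,p_2,p_3)$ lists the probabilities of success, nonresponse and failure, and $\underline m=p_1$, $\overline m=p_1+p_2$.

**Example 2 (Entry Games).** Firm $l$ earns $(1,x_l')\beta_l-\Delta_l\sum_{l'\ne l}y_{l'}$ plus an independent shock if it enters. The shocks have a smooth symmetric distribution function $F$ with positive density. Each $x_l$ is a subvector of $x$, and every covariate appears in some $x_l$. The necessary conditions for pure-strategy equilibrium of Andrews, Berry and Jia (2004) are
$$
p_y(x)\le\prod_l F\Big((2y_l-1)\Big[(1,x_l')\beta_l-\Delta_l\textstyle\sum_{l'\ne l}y_{l'}\Big]\Big)\quad\text{for every profile }y .
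$$

There are three main results. All assume smooth $f_j$, the twist condition, and a Mangasarian–Fromovitz condition.

First, averages are differentiable in $p$, with a remainder that is quadratic in the Lipschitz norm (Theorem 1). One constant works for a whole neighborhood of choice probabilities, however the inequalities bind. The derivative is a measure on $\mathcal X$. When $p$ is twice continuously differentiable, this measure has a bounded density on each face of the cube, including the interior.

Second, the Tamer–Walker procedure satisfies a Bernstein–von Mises theorem for averages with nonzero derivative (Theorems 2 and 3). This requires prior smoothness $\alpha>2+d/2$ and a truth in the reproducing kernel Hilbert space (RKHS) of the prior. Ordinary credible intervals are then asymptotically valid, uniformly over compact sets of truths, with no moment selection or inflation. Their length matches a local minimax lower bound. If no inequality binds on $\partial\mathcal X$, they are asymptotically exact and semiparametrically efficient.

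Third, in the interior case, root-$n$ estimation is possible when $p$ has Hölder smoothness $s>2+d/2$ (Theorem 4). In an instance of Example 1, the minimax exponent for $s>2$ is exactly $\min\{1/2,(2s-2)/(2s+d)\}$, so the threshold cannot be lowered.

The results do not cover endpoints of the identified set, sets with empty interior, or models with excluded covariates. They also do not cover the discontinuous restrictions or the prior smoothness $3/2$ in the simulation of Tamer and Walker (2026).

### 1.2. Literature

Kline and Tamer (2016) and Liao and Simoni (2019) give frequentist interpretations of posteriors for identified sets when the reduced form is estimable at the parametric rate. Kitagawa et al. (2020) show that such interpretations can fail for nondifferentiable functionals. Kaido and Santos (2014) develop an efficiency theory for finitely many convex unconditional moment inequalities. With continuous covariates, Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013) and Armstrong (2014) use nonstandard critical values, and the last two obtain nonparametric rates.

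Root-$n$ results are known when the identified set is an expectation of random or conditional sets (Beresteanu and Molinari, 2008; Khandamiryan and Semenova, 2026). Feng et al. (2026) study volumes of sets of that form. Our set is instead an intersection over $x$. Chen and Gao (2025) study integrals over submanifolds of the covariate space, where codimension determines the rate, as it does in Theorem 3.

The proofs draw on several earlier ideas.

- For linear inequalities, the formula for the derivative is Aleksandrov's variation formula (Schneider, 2014, Section 7.5). The density bound is a relative of the Aleksandrov–Bakelman–Pucci argument. The term "twist" comes from optimal transport (Villani, 2009).
- Random linear perturbations are known to stabilize optimization problems (Suggala and Netrapalli, 2020; Cho and Russell, 2024). Lemma 1 is in that spirit, with $\gamma$ supplying the perturbation.
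- Recovering root-$n$ posterior normality in a weak topology follows Castillo and Nickl (2013).
- Shang and Cheng (2018) approximate nonparametric posteriors by Gaussians in total variation when the covariate is scalar. Lemma 2 is the version needed here. Its log-Sobolev step follows work on Laplace approximations (Kasprzak, Giordano and Broderick, 2022).
- The lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

### 1.3. Outline

Section 2 gives the expansion, Section 3 the results for the posterior, and Section 4 the smoothness threshold. Section 5 concludes. All proofs are in the Appendix.

## 2. Averages over Identified Sets

### 2.1. Framework

The outcome takes values in $\{1,\dots,K\}$, and $\gamma\in\mathbb R^k$. Index the inequalities by $t=(x,j)\in T=\mathcal X\times\{1,\dots,J\}$ and write $\phi_p(t,\gamma)=f_j(x,p(x),\gamma)$. We say that $t$ *binds* at $\gamma$ if $\phi_p(t,\gamma)=0$. For a closed set $D\subseteq\mathcal X$, let
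$$
\Gamma_D(p)=\{\gamma\in\Gamma:\phi_p((x,j),\gamma)\ge0\ \text{ for all }x\in D\text{ and all }j\},\qquad V_{w,D}(p)=\int_{\Gamma_D(p)}w(\gamma)\,d\gamma .
$$
Taking $D=\mathcal X$ gives $\Gamma_I(p)$. Taking $D=\{X_1,\dots,X_n\}$ gives the conditional identified set that Tamer and Walker compute. Write $\operatorname{mesh}(D)=\sup_{x\in\mathcal X}\operatorname{dist}(x,D)$. Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant.

**Assumption 1 (Model).** Each $f_j$ is three times continuously differentiable, and $\Gamma$ is compact. Weights $w$ are Lipschitz and vanish outside a compact set $W\subset\operatorname{int}\Gamma$.

**Assumption 2 (Binding Inequalities).** The function $p_0$ is continuously differentiable, and the following hold at every $\gamma\in\Gamma_I(p_0)\cap W$.

1. There is a vector $e$ with $e'\nabla_\gamma\phi_{p_0}(t,\gamma)<0$ for every binding $t$.
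2. If $t\ne t'$ both bind, then $\nabla_\gamma\phi_{p_0}(t,\gamma)$ is not a positive multiple of $\nabla_\gamma\phi_{p_0}(t',\gamma)$.
3. At every binding $t$, the vectors $\nabla_\gamma\phi_{p_0},\ \partial_{x_1}\nabla_\gamma\phi_{p_0},\dots,\partial_{x_d}\nabla_\gamma\phi_{p_0}$ are linearly independent.

If $\Gamma_I(p_0)\subset\operatorname{int}\Gamma$, the support restriction in Assumption 1 costs nothing, because $w$ can be cut off outside a neighborhood of $\Gamma_I(p_0)$.

Assumption 2.1 is the Mangasarian–Fromovitz condition. It follows from concavity and a Slater point, as assumed in Proposition 4 of Tamer and Walker (2026), but it also allows nonconvex sets. Assumptions 2.2 and 2.3 form the twist condition. An inequality may bind at one covariate value, at several, or on a set of positive measure.

### 2.2. A Uniform Expansion

The cube $\mathcal X$ is the disjoint union of its relatively open *faces*. These range from the interior, of codimension $0$, to the vertices, of codimension $d$. Let $\mathcal H^l$ be $l$-dimensional Hausdorff measure. Let $\nabla_pf_j$ be the gradient in the second argument, projected on the vectors whose coordinates sum to zero.

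**Theorem 1.** *Under Assumptions 1 and 2 there are $r_0,C>0$ with the following property. Let $p,\tilde p:\mathcal X\to\mathbb R^K$ have coordinates summing to one and lie within $r_0$ of $p_0$ in $\|\cdot\|_{\rm Lip}$. Let $\operatorname{mesh}(D)\le r_0$.*

1. *At $\mathcal H^{k-1}$-almost every $\gamma\in\partial\Gamma_D(p)\cap W$, exactly one index $(x(\gamma),j(\gamma))$ with $x(\gamma)\in D$ binds. Define the vector measure*
$$
\mu_{w,D,p}(A)=\int_{\partial\Gamma_D(p)}\mathbf 1\{x(\gamma)\in A\}\,w(\gamma)\,\frac{\nabla_pf_{j(\gamma)}}{|\nabla_\gamma f_{j(\gamma)}|}\,d\mathcal H^{k-1}(\gamma),\tag{1}
$$
*with gradients evaluated at $(x(\gamma),p(x(\gamma)),\gamma)$. Its total variation is at most $C\|w\|_\infty$, and*
$$
\Big|V_{w,D}(\tilde p)-V_{w,D}(p)-\int(\tilde p-p)'\,d\mu_{w,D,p}\Big|\le C\|w\|_{\rm Lip}\|\tilde p-p\|_{\rm Lip}^2 .\tag{2}
$$
2. $|V_{w,D}(p)-V_{w,\mathcal X}(p)|\le C\|w\|_\infty\operatorname{mesh}(D)$.
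3. *If $\|p\|_{C^2}\le R$, then on every face $\mathcal F$ the measure $\mu_{w,\mathcal X,p}$ has a density with respect to $\mathcal H^{\dim\mathcal F}$ bounded by $C_R\|w\|_\infty$. The constant $C_R$ depends on $p$ only through $R$.*

An *average* is a functional
$$
\Psi_D(p)=\chi\big(V_{w_1,D}(p),\dots,V_{w_m,D}(p)\big),
$$
where $\chi$ is measurable, and twice continuously differentiable near the value of its argument at $(\mathcal X,p_0)$. After shrinking $r_0$ and changing the constants, the chain rule extends Theorem 1 to $\Psi_D$. The derivative is $\mu_{D,p}=\sum_i\partial_i\chi\cdot\mu_{w_i,D,p}$. We write $\Psi=\Psi_{\mathcal X}$ and $\mu_p=\mu_{\mathcal X,p}$.

We say that $p_0$ has *interior contact* if no $(x,j)$ with $x\in\partial\mathcal X$ binds at any $\gamma\in\Gamma_I(p_0)\cap W$. If also $p_0\in C^2$, then $\mu_{p_0}$ has a bounded Lebesgue density.

### 2.3. Examples

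**Example 1 (Continued).** The gradients in $\gamma$ are positive multiples of $(1,x')'$ for the lower bound and of $-(1,x')'$ for the upper bound. Assumptions 2.2 and 2.3 follow. If some $\gamma^\circ$ satisfies every inequality strictly, Assumption 2.1 holds with $e=\gamma-\gamma^\circ$.

For the volume under the identity link, the derivative has a simple form. At an interior contact with the upper bound, $\beta=\nabla\overline m(x)$. By the area formula, a perturbation of $\overline m$ at an interior $x$ receives weight $\det\nabla^2\overline m(x)$ if the tangent plane to $\overline m$ at $x$ belongs to the identified set. It receives weight zero otherwise. Interior contact holds when the bounds widen enough toward the edge of the support.

**Example 2 (Continued).** The gradient in $\beta_l$ is a positive multiple of $(2y_l-1)(1,x_l')'$. The sign of its first coordinate reveals $y_l$, and the ratios of the other coordinates to the first equal $x_l$. This gives Assumptions 2.2 and 2.3. If $F$ is log-concave, a Slater point gives Assumption 2.1. In this model some inequalities can bind at every $x$ at the true parameter value. Theorem 1 allows this.

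**Remark 1 (Excluded Covariates).** The twist condition cannot simply be dropped. In Example 1 with the identity link, add a covariate $z$ that enters neither the index nor the bounds. Perturb the upper bound by $u\,\delta(z)$, with $\delta$ nonconstant. The upper boundary of the identified set moves by $\min_z u\,\delta(z)$, so the volume has a kink at $u=0$.

## 3. Posterior Normality and Efficiency

### 3.1. General Theorem

Let $\Lambda$ be the logistic function. The stick-breaking map $S$ sends $b\in\mathbb R^{K-1}$ to the probability vector with $S_l(b)=\Lambda(b_l)\prod_{l'<l}(1-\Lambda(b_{l'}))$ for $l<K$. Its Jacobian $\dot S(b)$ is a bijection onto the vectors whose coordinates sum to zero.

**Assumption 3 (Sampling).** The pairs $(Y_i,X_i)$ are i.i.d. The covariates have a density $p_X$ that is bounded above and away from zero on $\mathcal X$.

**Assumption 4 (Prior).** Under the prior, $p=S(B)$. The components $B_1,\dots,B_{K-1}$ are independent centered Matérn processes with fixed scale parameters and smoothness $\alpha>2+d/2$.

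The paths of $B$ are twice continuously differentiable. Its RKHS $\mathbb H$ is the Sobolev space $H^{\alpha+d/2}(\mathcal X)^{K-1}$ with an equivalent norm (van der Vaart and van Zanten, 2011).

For a truth $p_0=S(b)$ with $b\in\mathbb H$, put $I_l(x)=P(Y\ge l\mid X=x)\Lambda'(b_l(x))$ and
$$
\|u\|_I^2=E\sum_lI_l(X)u_l(X)^2,\qquad \|u\|_n^2=n\|u\|_I^2+\|u\|_{\mathbb H}^2 .
$$
The derivative of the average in the log-odds, and its dual norm, are
$$
L(u)=\int(\dot S(b)u)'\,d\mu_{D,p_0},\qquad\sigma_n=\sup\{L(u):\|u\|_n\le1\}.
$$
Let $\hat\Psi_n$ be a posterior median of $\Psi_D(p)$, and let $CI_n$ be the equal-tailed credible interval of level $1-a$. Both are computed from posterior draws alone.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold. Let $\mathcal B\subset\mathbb H$ be compact. Suppose that at $p_0=S(b)$, for every $b\in\mathcal B$, Assumption 2 holds, $\Psi$ is an average, and $\mu_{p_0}\ne0$. Let $D=\mathcal X$ or $D=\{X_1,\dots,X_n\}$. Then, with $\Phi$ the standard normal distribution function,*
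$$
\sup_z\Big|\Pi\Big(\frac{\Psi_D(p)-\hat\Psi_n}{\sigma_n}\le z\ \Big|\ \text{data}\Big)-\Phi(z)\Big|\longrightarrow0
$$
*in $P_b$-probability, uniformly in $b\in\mathcal B$. Moreover,*
$$
\liminf_{n\to\infty}\ \inf_{b\in\mathcal B}\ P_b\big(\Psi_D(S(b))\in CI_n\big)\ge1-a .
$$

The set $\mathcal B$ may contain truths with isolated contact points, truths with flat contact regions, and sequences drifting from one kind to the other. Interior contact is not required.

The condition $\mu_{p_0}\neq0$ is the usual requirement of the delta method. It holds for the volume in the missing outcome model, because moving probability from the two observed outcomes to nonresponse strictly relaxes every inequality.

### 3.2. Rates and Efficiency

Let $h=n^{-1/(2\alpha+d)}$. Let $\nu$ be the largest codimension of a face on which $\mu_{p_0}$ does not vanish. Interior contact implies $\nu=0$.

**Theorem 3.** *Under the conditions of Theorem 2, let $D=\mathcal X$ and fix $b\in\mathcal B$.*

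1. $\sigma_n\asymp(nh^\nu)^{-1/2}$.
2. *For every $r>0$ there is $c>0$ such that, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{\|\tilde b-b\|_{\mathbb H}\le r}P_{\tilde b}\big(|\tilde\Psi-\Psi(S(\tilde b))|\ge c\,\sigma_n\big)>0 .
$$
3. *Suppose $\nu=0$, and let $\psi=(\psi_1,\dots,\psi_K)'$ be the density of $\mu_{p_0}$. The efficient influence function of $\Psi$ is*
$$
\tilde\psi(y,x)=\frac{\psi_y(x)-p_0(x)'\psi(x)}{p_X(x)} .
$$
*Furthermore, $n\sigma_n^2\to E\tilde\psi^2\in(0,\infty)$, the coverage of $CI_n$ tends to $1-a$, and*
$$
\sqrt n\,\big(\hat\Psi_n-\Psi(p_0)\big)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\psi(Y_i,X_i)+o_P(1).
$$

Under these assumptions, contact at the edge of the covariate support is the only source of a slower rate. The posterior adjusts its spread to that contact without being told $\nu$.

## 4. The Smoothness Threshold

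Theorem 2 requires more than $2+d$ Sobolev derivatives, because it makes no correction for the bias of the prior. This section determines the smoothness that root-$n$ estimation itself requires. Let $\mathcal P_s(r)$ be the set of choice probabilities with $\|p-p_0\|_{C^s}\le r$, where $C^s$ is the Hölder space.

**Theorem 4.** *Let $s>2$.*

1. *Suppose Assumptions 1–3 hold, $p_0\in C^s$ has interior contact, $\Psi$ is an average, and $r$ is small enough. If $p_X$ is known, there is an estimator of $\Psi(p)$ whose error is*
$$
O_P\Big(n^{-1/2}+(\log n/n)^{\frac{2s-2}{2s+d}}\Big)
$$
*uniformly over $\mathcal P_s(r)$. If $s>2+d/2$, the uniform rate $n^{-1/2}$ is attainable without knowing $p_X$.*
2. *Consider the missing outcome model of Example 1 with the identity link and uniform covariates, and let $\Psi$ be the volume. For every $d$ there is a smooth $p_0$ satisfying the conditions of part 1 such that, for all $r,\iota>0$,*
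$$
\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{p\in\mathcal P_s(r)}P_p\Big(|\tilde\Psi-\Psi(p)|>n^{-\frac{2s-2}{2s+d}-\iota}\Big)\ge\frac12 .
$$

In the model of part 2, shifting $\overline m$ by $n^{-1/2}$ gives the usual parametric lower bound. The minimax exponent there is therefore $\min\{1/2,(2s-2)/(2s+d)\}$, which equals $1/2$ exactly when $s\ge2+d/2$. At $s=2+d/2$, we do not determine whether the logarithmic factor is needed.

The least favorable bounds are almost flat in one covariate direction. Ties and flat contact regions thus leave averages differentiable, but they reappear at second order and determine the threshold.

## 5. Conclusion

Under the twist and Mangasarian–Fromovitz conditions, a set defined by a continuum of smooth inequalities has differentiable averages, whatever the pattern of binding constraints. With a smooth enough prior and truth, and a nonzero derivative, the reduced-form posterior gives valid normal inference for these averages. Under interior contact this inference is root-$n$ and efficient. Two natural open problems are a data-driven choice of prior smoothness and weights that concentrate on an endpoint as $n$ grows.

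## Appendix A. Proof of Theorem 1

The main step bounds the error in the envelope theorem by a second difference in the parameter. That second difference telescopes when it is integrated.

**Lemma 1.** *Let $(T',\rho)$ be a compact metric space and $Q=[-r,r]^{k-1}$. Let $z:T'\times2Q\to\mathbb R$ be continuous, and twice continuously differentiable in $\xi$ with first and second partial derivatives bounded by $M$. Suppose that for all $t,t'\in T'$ and $\xi\in Q$,*
$$
\rho(t,t')\le M\big(|z(t,\xi)-z(t',\xi)|+|\nabla_\xi z(t,\xi)-\nabla_\xi z(t',\xi)|_\infty\big).\tag{3}
$$
*Then $g(\xi)=\min_tz(t,\xi)$ has a unique minimizer $t(\xi)$ for almost every $\xi\in Q$. Let $\delta(t,\xi)$ be continuous and $\eta$-Lipschitz in $t$, with $2M\eta\le\min(1,r)$. Put $\tilde g=\min_t(z+\delta)$. Then*
$$
\int_Q\big|\tilde g(\xi)-g(\xi)-\delta(t(\xi),\xi)\big|\,d\xi\le C(k,r,M)\,\eta^2 .
$$

*Proof.* The function $g$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, every minimizer has $z=g$ and $\nabla_\xi z=\nabla g$. By (3) the minimizer is unique. The map $t(\cdot)$ is continuous on the set of such points, so it is measurable.

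Fix such a $\xi$. Let $t=t(\xi)$ and let $t'$ minimize $z+\delta$. Put
$$
\varsigma=z(t',\xi)-z(t,\xi)\ge0,\qquad G=\nabla_\xi z(t',\xi)-\nabla_\xi z(t,\xi),\qquad u=2M\eta .
$$
The error $R=g(\xi)+\delta(t,\xi)-\tilde g(\xi)$ is nonnegative. By (3),
$$
R=\delta(t,\xi)-\delta(t',\xi)-\varsigma\le M\eta(\varsigma+|G|_\infty)-\varsigma\le\tfrac12\big(u|G|_\infty-\varsigma\big).
$$
Choose a coordinate vector $e_i$ and a sign so that $v=\pm ue_i$ satisfies $v'G=-u|G|_\infty$. Taylor's theorem gives
$$
g(\xi+v)+g(\xi-v)\le z(t',\xi+v)+z(t,\xi-v)\le2g(\xi)+\varsigma-u|G|_\infty+Mu^2 .
$$
Therefore
$$
2R\le A_i(\xi):=Mu^2+2g(\xi)-g(\xi+ue_i)-g(\xi-ue_i).
$$
The same Taylor bound, with $t$ in place of $t'$, shows that $A_i\ge0$ for every $i$. Hence $2R\le\sum_iA_i$.

On a line parallel to $e_i$, put $\ell(y)=g(y)-g(y+u)$, so that $|\ell|\le Mu$. Then
$$
\int_{-r}^r\big[2g(y)-g(y+u)-g(y-u)\big]dy=\int_{r-u}^r\ell-\int_{-r-u}^{-r}\ell\le2Mu^2 .
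$$
Fubini's theorem gives $\int_QA_i\le Cu^2$, which proves the lemma. ∎

*Proof of Theorem 1.* Step 1 writes the identified set locally as the region below a graph. Steps 2–4 prove the three parts.

Give $T$ the metric $\rho((x,j),(x',j'))=|x-x'|+\mathbf 1\{j\ne j'\}$. We use one elementary fact. If $H$ has bounded derivatives of orders one and two, and $p,\tilde p$ are bounded in $\|\cdot\|_{\rm Lip}$, then
$$
\|H(\cdot,\tilde p(\cdot),\tilde\xi)-H(\cdot,p(\cdot),\xi)\|_{\rm Lip}\le C\big(\|\tilde p-p\|_{\rm Lip}+|\tilde\xi-\xi|\big).\tag{4}
$$
This follows by writing the difference as an integral of $\nabla H$ along a segment.

**Step 1.** Fix $\gamma_0\in W$. Suppose first that $\min_t\phi_{p_0}(t,\gamma_0)\ne0$. For small $r_0$, some neighborhood $U$ of $\gamma_0$ is then contained in every $\Gamma_D(p)$ under consideration, or is disjoint from all of them. Such neighborhoods contribute nothing to any claim.

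Suppose now that the minimum is zero. Take orthonormal coordinates $\gamma=\gamma_0+(\xi,z)$, with the $z$-axis along the vector $e$ of Assumption 2.1. Let $T_\tau=\{t:\phi_{p_0}(t,\gamma_0)\le\tau\}$, so that $T_0$ is the compact set of binding indices.

On $T_0$ the derivative in $z$ is negative and bounded away from zero. The implicit function theorem gives $r_1>0$, neighborhoods $O_j$ of $\{(x,p_0(x),0):(x,j)\in T_0\}$, and $C^3$ functions $Z_j$ such that
$$
\operatorname{sign}f_j\big(x,q,\gamma_0+(\xi,z)\big)=\operatorname{sign}\big(Z_j(x,q,\xi)-z\big)\quad\text{for }(x,q,\xi)\in O_j,\ |z|\le r_1 .
$$
After shrinking $O_j$, extend $Z_j$ to a compactly supported $C^3$ function. Put $z_p(t,\xi)=Z_j(x,p(x),\xi)$ and $\mathcal J(t)=(z_{p_0}(t,0),\nabla_\xi z_{p_0}(t,0))$. For $t$ near $T_0$, implicit differentiation gives
$$
\nabla_\gamma\phi_{p_0}\big(t,\gamma_0+(0,z_{p_0}(t,0))\big)=\lambda(t)\,\big(\nabla_\xi z_{p_0}(t,0),-1\big),\qquad\lambda(t)>0 .\tag{5}
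$$

We claim that $|\mathcal J(t)-\mathcal J(t')|\ge c\,\rho(t,t')$ on $T_\tau$ for some $c,\tau>0$. If not, there are pairs $t_m\ne t_m'$, converging to points $t,t'\in T_0$, along which the ratio tends to zero.

- If $t\ne t'$, then $\mathcal J(t)=\mathcal J(t')$, and (5) contradicts Assumption 2.2.
- If $t=t'$, pass to a subsequence along which $(x_m-x_m')/|x_m-x_m'|\to\theta$. Then $\partial_\theta\mathcal J(t)=0$. Differentiating (5) shows that $\partial_\theta\nabla_\gamma\phi_{p_0}(t,\gamma_0)$ is a multiple of $\nabla_\gamma\phi_{p_0}(t,\gamma_0)$. This contradicts Assumption 2.3.

By the claim and (4), $z_p$ satisfies the hypotheses of Lemma 1 on $T_\tau$ once $r$ and $r_0$ are small, with $M$ independent of $p$. It then satisfies them on every nonempty closed subset of $T_\tau$, with the same $M$.

Take $\tau$ small, and then $r$ and $r_0$ smaller, so that the following also hold:

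- $(x,p(x),\xi)\in O_j$ for $(x,j)\in T_\tau$ and $\xi\in Q$;
- $U=\gamma_0+(-r,r)^k$ lies in $\Gamma$, and $r\le r_1$;
- $\phi_p(t,\cdot)>0$ on $U$ for $t\notin T_{\tau/2}$;
- $T_\tau$ contains every index within $r_0$ of $T_{\tau/2}$.

Then
$$
\Gamma_D(p)\cap U=\{z\le g_{D,p}(\xi)\}\cap U,\qquad g_{D,p}(\xi)=\min_{t\in T_\tau:\ x\in D}z_p(t,\xi).\tag{6}
$$
At a boundary point in $U$, the binding indices with $x\in D$ are exactly the minimizers in (6).

Finitely many sets $U$ cover $W$. By a smooth partition of unity, we may assume that $w$ is supported in one set of the form just constructed.

**Step 2.** Almost-everywhere uniqueness follows from Lemma 1, because the graph of $g=g_{D,p}$ is Lipschitz. Put $\tilde g=g_{D,\tilde p}$, $\delta=z_{\tilde p}-z_p$ and $\eta=\|\tilde p-p\|_{\rm Lip}$. By (4), $\delta$ is bounded by $C\eta$ and is $C\eta$-Lipschitz in $t$. In particular $|\tilde g-g|\le C\eta$, so
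$$
V_{w,D}(\tilde p)-V_{w,D}(p)=\int_Q\int_{g(\xi)}^{\tilde g(\xi)}w\,dz\,d\xi=\int_Qw(\xi,g(\xi))\,(\tilde g-g)(\xi)\,d\xi+O(\|w\|_{\rm Lip}\eta^2).
$$
Lemma 1 allows us to replace $\tilde g-g$ by $\delta(t(\xi),\xi)$ at a cost of $O(\|w\|_\infty\eta^2)$. Also,
$$
\delta(t,\xi)=\nabla_qZ_j(x,p(x),\xi)'(\tilde p-p)(x)+O(\eta^2).
$$
On vectors summing to zero, $\nabla_qZ_j$ acts as $\nabla_pf_j/|\partial_zf_j|$. On the graph, $d\mathcal H^{k-1}=(|\nabla_\gamma f_j|/|\partial_zf_j|)\,d\xi$. The linear term is therefore the integral against (1). Its total variation is at most $C\|w\|_\infty$, since $\nabla_qZ_j$ is bounded. This proves part 1.

**Step 3.** Let $\gamma\in U$ belong to $\Gamma_D(p)\setminus\Gamma_I(p)$. Any index attaining $g_{\mathcal X,p}(\xi)$ is violated at $\gamma$, so it lies in $T_{\tau/2}$. Some index in $T_\tau$ with $x\in D$ lies within $\operatorname{mesh}(D)$ of it. Hence
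$$
g_{\mathcal X,p}(\xi)<z\le g_{\mathcal X,p}(\xi)+C\operatorname{mesh}(D).
$$
Integrating over this strip proves part 2.

**Step 4.** Let $D=\mathcal X$. For vertices, part 3 follows from the total variation bound. Let $\mathcal F$ have dimension $l\ge1$, and fix $j$, $x_0\in\mathcal F$ and a small $\varepsilon>0$. Let $A$ be the set of $\xi$ whose boundary point lies in $U$ and for which $t(\xi)=(x,j)$ with $x\in\mathcal F$ and $|x-x_0|\le\varepsilon$. It suffices to show that $A$ has Lebesgue measure at most $C_R\varepsilon^l$.

For $\xi\in A$ we have $t(\xi)\in T_{\tau/2}$, so $x$ is a local minimizer of $z_p((\cdot,j),\xi)$ on $\mathcal F$. The gradient $\nabla_{\mathcal F}z_p$ along $\mathcal F$ therefore vanishes there. Letting $t'\to t(\xi)$ along $\mathcal F$ in (3) gives
$$
|\partial_\theta\nabla_\xi z_p(t(\xi),\xi)|\ge1/M\quad\text{for every unit vector }\theta\text{ tangent to }\mathcal F .
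$$
Define $H(\xi)=\nabla_{\mathcal F}z_p((x_0,j),\xi)\in\mathbb R^l$. Since $Z_j\in C^3$ and $\|p\|_{C^2}\le R$, we have $|H|\le C_R\varepsilon$ on $A$. Also, on $A$ the $l$-th singular value of $\nabla H$ is at least $1/M-C_R\varepsilon\ge1/(2M)$.

The second derivatives of $H$ are bounded. We can thus cover $A$ by a bounded number of balls of fixed radius, centered in $A$, on which $\nabla H$ is within $1/(4M)$ of its value at the center. Slice each ball by $l$-planes parallel to the row space of that value. On every slice,
$$
|H(\xi)-H(\xi')|\ge|\xi-\xi'|/(4M).
$$
So $A$ meets each slice in a set of diameter at most $8MC_R\varepsilon$. Fubini's theorem completes the proof. ∎

## Appendix B. Proofs of Theorems 2 and 3

By compactness of $\mathcal B$, it suffices to argue along sequences of truths $b=b_n\to b_*$ in $\mathbb H$, with $b_*\in\mathcal B$. We suppress the index on $b$.

Let $\mathbb H_n$ be $\mathbb H$ with the norm $\|\cdot\|_n$. Let $G_n$ be a centered Gaussian process with RKHS $\mathbb H_n$, independent of the data. Its law is the prior reweighted by $\exp(-n\|B\|_I^2/2)$. Define
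$$
\epsilon_{il}=\mathbf 1\{Y_i=l\}-\mathbf 1\{Y_i\ge l\}\Lambda(b_l(X_i)),\qquad\omega_{il}=\mathbf 1\{Y_i\ge l\}\Lambda'(b_l(X_i)).
$$
These are the score and the observed information for $b_l(X_i)$. Given $X_i$, the $\epsilon_{il}$ are centered and uncorrelated, with variances $I_l(X_i)=E[\omega_{il}\mid X_i]$.

Let $k_{il}\in\mathbb H_n$ represent the functional $u\mapsto u_l(X_i)$. Put $\zeta_i=\sum_l\epsilon_{il}k_{il}$ and $\zeta=\sum_i\zeta_i$.

We use two published facts about a log-concave probability measure $\pi\propto e^{-\mathcal V}$ on a Euclidean space.

**(F1)** If $\pi$ is supported on a convex set on which $\nabla^2\mathcal V\succeq\mathcal M\succ0$, then $\mathrm{KL}(\tilde\pi\,\|\,\pi)\le\frac12E_{\tilde\pi}[\nabla\ell'\mathcal M^{-1}\nabla\ell]$ whenever $\ell=\log(d\tilde\pi/d\pi)$ is smooth. This is the Bakry–Émery inequality; see Bobkov and Ledoux (2000).

**(F2)** If $A$ is convex and symmetric about the origin, then $1-\pi(tA)\le(1-\pi(A))^{(t+1)/2}$ for $t\ge1$ (Lovász and Simonovits, 1993; Guédon, 1999).

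**Lemma 2.** *Under Assumptions 3 and 4, $E\|\zeta+G_n\|_{\rm Lip}=o(n^{-1/4})$. The total variation distance between the posterior law of $B-b$ and the law of $\zeta+G_n$ given the data tends to zero in probability.*

*Proof.* Step 1 proves the first claim. Step 2 treats a quadratic approximation to the log-likelihood, and Step 3 removes the approximation. Put $\kappa=h^{2\alpha}$ and note that $n\kappa^2=h^{2\alpha-d}\to0$.

**Step 1.** Extend $u\in\mathbb H$ to $\mathbb R^d$ by Stein's extension operator, which is bounded on both $L^2$ and $H^{\alpha+d/2}$. Since $I_lp_X$ is bounded below, the Fourier transform satisfies
$$
\int(1+|h\lambda|^2)^{\alpha+d/2}|\hat u(\lambda)|^2d\lambda\le C\|u\|_n^2/n .
$$
Apply the Cauchy–Schwarz inequality in all frequencies, or only in those normal to a face $\mathcal F$. For derivatives of order $m\le2$, this gives
$$
\|\nabla^mu\|_\infty\le Ch^{\alpha-m}\|u\|_n,\qquad\|u\|_{L^2(\mathcal F)}\le C\big(nh^{\operatorname{codim}\mathcal F}\big)^{-1/2}\|u\|_n .\tag{7}
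$$
In particular $\|k_{il}\|_n^2\le C\kappa$.

For fixed $u$, the variable $\langle\zeta,u\rangle_n$ is a sum of independent centered terms bounded by $C\sqrt\kappa\|u\|_n$. Its variance is $n\|u\|_I^2\le\|u\|_n^2$. Bernstein's inequality gives
$$
E|\langle\zeta,u\rangle_n|^q\le C_q\|u\|_n^q\quad\text{for every }q\ge2 .\tag{8}
$$
Let $U=\zeta+G_n$. By (7), (8) and Gaussian moment bounds, $E|\nabla^mU(x)|^q\le C_qh^{(\alpha-m)q}$ for $m\le2$.

For $q>d$, Morrey's inequality on cubes of side comparable to $h$ gives $\|v\|_\infty\le Ch^{-d/q}(\|v\|_q+h\|\nabla v\|_q)$. Applying it to $U$ and $\nabla U$ yields
$$
E\|U\|_{\rm Lip}\le C_qh^{\alpha-1-d/q}.
$$
Now $n^{-1/4}=h^{\alpha/2+d/4}$ and $\alpha>2+d/2$. The bound is therefore $o(n^{-1/4})$ for large $q$.

**Step 2.** Define operators on $\mathbb H_n$ by
$$
Z_i=\sum_l\omega_{il}\,k_{il}\otimes k_{il},\qquad\bar Z_i=Z_i-EZ_i,\qquad\Delta=\sum_i\bar Z_i .
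$$
In Hilbert–Schmidt norm, $E\|\Delta\|_{HS}^2\le Cn\kappa^2\to0$.

We next show that $E\|\Delta\zeta\|_n^2\to0$. For different $l$ the $k_{il}$ are orthogonal, and $\omega_{il}\epsilon_{il}=\Lambda'(b_l(X_i))\epsilon_{il}$. Hence $E\bar Z_i\zeta_i=0$, and $\sum_i\bar Z_i\zeta_i$ has second moment at most $Cn\kappa^3$. The terms $\bar Z_i\zeta_{i'}$ with $i\ne i'$ are uncorrelated unless they involve the same pair of indices. Since $\operatorname{Cov}(\zeta_i)\preceq n^{-1}\mathrm{Id}$, their sum has second moment at most
$$
2n^2E\|\bar Z_1\zeta_2\|_n^2\le2nE\|\bar Z_1\|_{HS}^2\le Cn\kappa^2 .
$$

Let $\bar b\in\mathbb H_n$ represent $u\mapsto\langle b,u\rangle_{\mathbb H}$. Any sequence with $\|u_n\|_n\le1$ is bounded in $\mathbb H$ and tends to zero in $L^2$, so it tends to zero weakly in $\mathbb H$. Since $b\to b_*$ strongly, $\|\bar b\|_n\to0$.

Write $u_{il}=(B_l-b_l)(X_i)$. Let $\Pi^\circ$ be the prior reweighted by $\exp(\sum\epsilon_{il}u_{il}-\frac12\sum\omega_{il}u_{il}^2)$. Under $\Pi^\circ$, the process $B-b$ is Gaussian. Its RKHS inner product is $\langle\cdot,(\mathrm{Id}+\Delta)\cdot\rangle_n$, and its mean is $\bar\zeta=(\mathrm{Id}+\Delta)^{-1}(\zeta-\bar b)$. Thus
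$$
\|\bar\zeta-\zeta\|_n=\|(\mathrm{Id}+\Delta)^{-1}(\Delta\zeta+\bar b)\|_n=o_P(1).
$$
Diagonalize $\Delta$. When $\|\Delta\|_{HS}\le1/2$, the Kullback–Leibler divergence between this Gaussian law and that of $\zeta+G_n$ is at most $C(\|\Delta\|_{HS}^2+\|\bar\zeta-\zeta\|_n^2)$. By Pinsker's inequality, their total variation distance is $o_P(1)$.

**Step 3.** The density of the posterior with respect to $\Pi^\circ$ depends only on the finite vector $u=(u_{il})$. It suffices to compare the laws $\pi$ and $\pi^\circ$ of this vector under the two measures.

By (7) and Step 2, with probability tending to one,
$$
E_{\pi^\circ}\sum_{i,l}u_{il}^4\le Cn\kappa^2+C\sum_i|\zeta(X_i)|^4 .
$$
Observation $i$ contributes at most $C\kappa$ to $|\zeta(X_i)|$. Given $X_i$, the bound (8) applies to the sum of the other terms. So $E|\zeta(X_i)|^4\le C\kappa^2$, and
$$
E_{\pi^\circ}\sum_{i,l}u_{il}^4=o_P(1).\tag{9}
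$$
Let $A=\{|u|_\infty\le1\}$. By (9), $\pi^\circ(A)\to1$ in probability.

Let $\mathcal K$ be the prior covariance matrix of $u$, which is almost surely nonsingular. The measure $\pi$ is log-concave. On $3A$, its negative log-density has Hessian at least
$$
\mathcal M=\mathcal K^{-1}+c\operatorname{diag}(\mathbf 1\{Y_i\ge l\}).
$$
By Taylor's theorem, $\ell=\log(d\pi^\circ/d\pi)$ satisfies $|\partial\ell/\partial u_{il}|\le C\mathbf 1\{Y_i\ge l\}u_{il}^2$. Therefore $\nabla\ell'\mathcal M^{-1}\nabla\ell\le C\sum u_{il}^4$. By (F1), (9) and Pinsker's inequality, the conditional laws $\pi(\cdot\mid3A)$ and $\pi^\circ(\cdot\mid3A)$ are at total variation distance $o_P(1)$.

It follows that $\pi(A\mid3A)\to1$ in probability. Fact (F2) with $t=3$ gives $\pi(3A)\ge2\pi(A)-\pi(A)^2$, so
$$
\pi(A\mid3A)\le\frac1{2-\pi(A)} .
$$
Hence $\pi(A)\to1$ in probability. Both $\pi$ and $\pi^\circ$ thus give $3A$ mass tending to one, and they are at total variation distance $o_P(1)$. ∎

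*Proof of Theorem 2.* Apply Theorem 1 at $S(b_*)$. For large $n$ the truth $S(b)$ lies in its neighborhood, and $\operatorname{mesh}(D)\to0$ in probability. By (2), the total variation bound and smoothness of $S$, with probability tending to one,
$$
\big|\Psi_D(S(b+u))-\Psi_D(S(b))-L(u)\big|\le C\|u\|_{\rm Lip}^2\tag{10}
$$
for all $u$ in a fixed Lipschitz ball around zero.

**Step 1.** We bound $\sigma_n$ from below. Let $L_*$ be the functional $L$ at $(\mathcal X,b_*)$. Since $\mu_{S(b_*)}\ne0$, there is a smooth $u$ with $L_*(u)=1$.

By (10), $L(u)$ and $L_*(u)$ are within $C\varepsilon$ of the corresponding difference quotients with step $\varepsilon$. For fixed $\varepsilon$, these quotients differ by $o_P(1)$, by parts 1 and 2 of Theorem 1. Thus $L(u)\to1$ in probability. With probability tending to one, $\sigma_n\ge L(u)/\|u\|_n\ge cn^{-1/2}$.

**Step 2.** By Lemma 2, (10) and Step 1, $\Psi_D(p)-\Psi_D(S(b))$ differs from $L(B-b)$ by $o(\sigma_n)$, outside a set of posterior probability $o_P(1)$. Given the data, $L(\zeta+G_n)$ has law $N(L(\zeta),\sigma_n^2)$. Lemma 2 now gives the normal approximation. It also gives
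$$
\hat\Psi_n=\Psi_D(S(b))+L(\zeta)+o_P(\sigma_n),\tag{11}
$$
and shows that the endpoints of $CI_n$ are $\hat\Psi_n\pm(\Phi^{-1}(1-a/2)+o_P(1))\sigma_n$.

**Step 3.** Let $v_n\in\mathbb H_n$ represent $L$. Then $\|v_n\|_n=\sigma_n$ and $L(\zeta)=\sum_i\epsilon_i'v_n(X_i)$. The function $v_n$ depends on the data at most through the covariates.

Given the covariates, $L(\zeta)/\sigma_n$ is a sum of independent centered terms bounded by $C\sqrt\kappa$. Its conditional variance is
$$
\tau_n^2=\sigma_n^{-2}\sum_{i,l}I_l(X_i)v_{n,l}(X_i)^2\le1+\big\|E[\Delta\mid X_1,\dots,X_n]\big\|_{HS}=1+o_P(1).
$$
By Lindeberg's theorem, its conditional law is within $o_P(1)$ of $N(0,\tau_n^2)$ in the Lévy metric. Together with Step 2, this gives limiting coverage at least $1-a$. ∎

*Proof of Theorem 3.* Each step proves the corresponding part.

**Step 1.** Since $b\in C^2$, part 3 of Theorem 1 gives $|L(u)|\le C\sum_{\mathcal F}\|u\|_{L^2(\mathcal F)}$, where the sum is over faces of codimension at most $\nu$. By (7), $\sigma_n\le C(nh^\nu)^{-1/2}$.

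For the converse, take a face $\mathcal F$ of codimension $\nu$ on which $\mu_{p_0}$ does not vanish. Choose a smooth $\varphi$, compactly supported in $\mathcal F$, with $\int_{\mathcal F}(\dot S(b)\varphi)'d\mu_{p_0}=1$. Write $x=(x_{\mathcal F},x_\perp)$ with $x_\perp=0$ on $\mathcal F$. Put $u(x)=\varphi(x_{\mathcal F})\varphi_\perp(x_\perp/h)$, where $\varphi_\perp$ is a smooth compactly supported function with $\varphi_\perp(0)=1$.

Dominated convergence gives $L(u)\to1$. Scaling gives $\|u\|_n^2\le C(nh^\nu+h^{\nu-2\alpha-d})=2Cnh^\nu$. Hence $\sigma_n\ge c(nh^\nu)^{-1/2}$.

**Step 2.** Let $\tilde b=b+\varepsilon v_n/\sigma_n$ with $\varepsilon\le r$, so that $\|\tilde b-b\|_{\mathbb H}\le r$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\|\tilde b-b\|_2^2\le C\varepsilon^2$. By (7) and (10), the two averages differ by
$$
\varepsilon\sigma_n+O(h^{2\alpha-2})=(\varepsilon+o(1))\sigma_n .
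$$
Le Cam's two-point argument, with $\varepsilon$ small, proves the claim.

**Step 3.** If $\nu=0$, then $L(u)=\langle v^*,u\rangle_I$, where $v_l^*=(\dot S(b)'\psi)_l/(I_lp_X)$ is bounded and not identically zero. The path through $b$ in direction $u$ has score $\epsilon'u(X)$, and $\mathbb H$ is dense in $L^2$. So $\epsilon'v^*(X)$ is the efficient influence function. It is orthogonal to all scores for $p_X$.

Given $X$, the $\epsilon_l$ span the centered functions of $Y$, and $E[\psi_Y(X)\epsilon_l\mid X]=(\dot S(b)'\psi)_l$. It follows that $\epsilon'v^*(X)=\tilde\psi(Y,X)$.

The function $nv_n$ minimizes $\|v-v^*\|_I^2+n^{-1}\|v\|_{\mathbb H}^2$ over $\mathbb H$. By density, $\|nv_n-v^*\|_I\to0$. Hence $n\sigma_n^2=L(nv_n)\to\|v^*\|_I^2=E\tilde\psi^2$, and
$$
\sqrt n\,L(\zeta)=n^{-1/2}\sum_i\tilde\psi(Y_i,X_i)+o_P(1).
$$
Equation (11) and the central limit theorem complete the proof. ∎

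## Appendix C. Proof of Theorem 4

Step 1 proves the upper bounds. Steps 2–4 prove the lower bound.

**Step 1.** Split the sample in half. On the first half, regress the outcome indicators on tensor-product splines of high order and mesh $(\log n/n)^{1/(2s+d)}$. The fitted vector $\hat p$ has coordinates summing to one. Uniformly over $\mathcal P_s(r)$,
$$
\|\hat p-p\|_{C^m}=O_P\big((\log n/n)^{(s-m)/(2s+d)}\big),\qquad m=0,1,2 .
$$
The case $m=0$ is the uniform rate of Chen and Christensen (2015). The others follow from the inverse inequality for splines.

By compactness, interior contact persists in a neighborhood of $p_0$. With probability tending to one, Theorem 1 therefore applies at $\hat p$, and $\mu_{\hat p}$ has a Lebesgue density $\hat\psi$ bounded by a fixed constant. On that event,
$$
\Psi(p)=\Psi(\hat p)+\int\hat\psi'(p-\hat p)\,dx+O(\|\hat p-p\|_{\rm Lip}^2).
$$
If $p_X$ is known, estimate the integral by the second-half sample mean of $(\hat\psi_{Y_i}(X_i)-\hat p(X_i)'\hat\psi(X_i))/p_X(X_i)$. This is conditionally unbiased with variance $O(1/n)$, which proves the first bound.

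If $p_X$ is unknown, replace $p$ in the integral by a second-half least squares fit. Use a separate polynomial of degree $\lfloor s\rfloor$ on each cube of a partition with side $\ell$, where $n\ell^d\asymp\log^2n$. By Chernoff bounds, with probability tending to one, every cube contains of order $n\ell^d$ observations and has a well-conditioned rescaled Gram matrix.

On that event the fit has conditional bias $O(\ell^s)$, and each observation enters the integral with weight $O(1/n)$. The integral is thus estimated with error $O_P(\ell^s+n^{-1/2})$. When $s>2+d/2$, both this error and $\|\hat p-p\|_{\rm Lip}^2$ are $O_P(n^{-1/2})$.

**Step 2.** We construct $p_0$. Translate the cube to $[-1/2,1/2]^d$, which does not change the volume of the identified set. Write $x=(x_1,x_{-1})$. Let $\vartheta\ge0$ be smooth and convex, with zero set $[-1/4,1/4]$. Put
$$
\Upsilon(x)=\vartheta(x_1)+\tfrac12|x_{-1}|^2,\qquad\overline m_0=\tfrac12+\tau+c\Upsilon,\qquad\underline m=\tfrac12-\tau-c\Upsilon,
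$$
where $c,\tau>0$ satisfy $c\Upsilon\le1/8$ and $4\tau<c\min_{\partial\mathcal X}\Upsilon$. These bounds define a smooth $p_0$ whose coordinates are bounded away from zero.

The identified set is bounded, and we take $\Gamma$ to contain it in its interior. The point $(1/2,0)$ is a Slater point, so Assumption 2 holds.

For $\gamma\in\Gamma_I(p_0)$, put $\ell(x)=\gamma_1-\frac12+\beta'x$. Since $\Upsilon(x/2)\le\Upsilon(x)/4$, every $x\in\partial\mathcal X$ satisfies
$$
|\ell(x)|\le2|\ell(x/2)|+|\ell(0)|\le3\tau+\tfrac12c\Upsilon(x)<\tau+c\Upsilon(x).
$$
So $p_0$ has interior contact.

**Step 3.** We compute the volume under a family of perturbations. In the rest of the proof, let
$$
h=n^{-(1+\iota)/(2s+d)},\qquad\lambda=h^{s-2}/\log n .
$$
Fix $r_1\le1/4$ with $cr_1\sqrt d<2\tau$. Choose $N\asymp h^{-d}$ disjoint closed balls of radius $h$, with centers $x^1,\dots,x^N$, inside the ball of radius $r_1$ about the origin. Let $\varphi\ge0$ be smooth, nonzero, and supported in the unit ball. For $\theta\in[0,\Theta]^N$, keep $\underline m$ fixed and use the upper bound
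$$
m_\theta(x)=\overline m_0(x)+\tfrac12c\lambda x_1^2+c\lambda h^2\sum_{j=1}^N\theta_j\,\varphi\big((x-x^j)/h\big).
$$
For fixed $\Theta$, $\|m_\theta-\overline m_0\|_{C^s}=O(1/\log n)$. The associated choice probabilities $p^\theta$ therefore lie in $\mathcal P_s(r)$ for large $n$. Their volumes are
$$
\Psi(p^\theta)=\int\big(g_\theta(\beta)-\underline g(\beta)\big)_+d\beta,\qquad g_\theta(\beta)=\min_x\{m_\theta(x)-\beta'x\},\quad\underline g(\beta)=\max_x\{\underline m(x)-\beta'x\}.
$$

At $\theta=0$ the upper bound is strictly convex. Let $y$ be the minimizer defining $g_0(\beta)$. If $y$ lies in none of the $N$ balls, then $g_\theta(\beta)=g_0(\beta)$, because the bumps are nonnegative.

If $y$ lies in ball $j$, then $\beta=c(\lambda y_1,y_{-1})$, and $g_0(\beta)>\underline g(\beta)$ by the choice of $r_1$. The minimum defining $g_\theta(\beta)$ is attained in the same ball. To see this, move any outside point toward $y$ until it reaches the ball. By convexity, and because $\varphi$ vanishes on the unit sphere, the objective does not increase.

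Changing variables from $\beta$ to $(y-x^j)/h$ now gives
$$
\Psi(p^\theta)-\Psi(p^0)=c^{d+1}\lambda^2h^{d+2}\sum_{j=1}^N\Xi_\lambda(\theta_j),\tag{12}
$$
where
$$
\Xi_\lambda(t)=\int_{|y|\le1}\min_{|z|\le1}\Big\{\tfrac12(z_1-y_1)^2+\tfrac1{2\lambda}|z_{-1}-y_{-1}|^2+t\varphi(z)\Big\}dy .
$$
As $\lambda\downarrow0$, $\Xi_\lambda$ increases to the function $\Xi_0$ obtained by imposing $z_{-1}=y_{-1}$. We have $\Xi_0(0)=0$ and $\Xi_0(t)>0$ for $t>0$. Choosing $z$ on the unit sphere shows that $\Xi_0$ is bounded on $[0,\infty)$. Hence $\Xi_0$ is not a polynomial.

**Step 4.** Fix a large integer $q$. Some divided difference of $\Xi_0$ of order $q+1$ is nonzero. Normalizing the positive and negative parts of its coefficients gives finitely supported probability measures $\varpi_0,\varpi_1$ on some interval $[0,\Theta]$. They have the same moments up to order $q$, and they give different means to $\Xi_0$.

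Draw the $\theta_j$ independently from $\varpi_0$ or from $\varpi_1$. By (12) and Chebyshev's inequality, the two resulting volumes lie, with probability tending to one, in intervals separated by a multiple of
$$
\lambda^2h^2=h^{2s-2}/\log^2n\ \gg\ n^{-\frac{2s-2}{2s+d}-\iota}.
$$

It remains to show that the two mixtures of sampling distributions cannot be distinguished. Relative to $p^0$, the likelihood ratio contributed by ball $j$ is $\prod_i(1+\theta_ja_{ij})$. Under $p^0$, the $a_{ij}$ are i.i.d. across $i$ and centered given $X_i$. They vanish unless $X_i$ lies in ball $j$, and $Ea_{ij}^2\le Ch^{2s+d}$.

Expand the product over subsets of observations. The terms are orthogonal, and those of order at most $q$ cancel between the two mixtures. The squared $L^2$ distance between the two mixed likelihood ratios for ball $j$ is therefore at most
$$
\sum_{m>q}\frac{(C\Theta^2nh^{2s+d})^m}{m!}=O(n^{-\iota q}).
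$$
Given the covariates, both mixtures are products over the balls. By subadditivity of total variation and Jensen's inequality, their total variation distance is $O(Nn^{-\iota q/2})$. This tends to zero for large $q$.

The two error probabilities of any test between the mixtures thus sum to at least $1-o(1)$. Apply this to the test that selects the interval nearer to $\tilde\Psi$. Under one of the mixtures, and hence under some $p^\theta\in\mathcal P_s(r)$, the estimator errs by at least half the separation with probability at least $1/2-o(1)$. ∎
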